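# Choosing or averaging the number of knots in spline regression

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether there is a right number of knots for a penalized spline. The splines have fixed degree $p\ge1$, equidistant knots and a derivative penalty of order $q\le p$. The design has a positive continuous density and discrepancy $O(n^{-1/3})$. The regression function has $p+1$ continuous derivatives and is not a polynomial of degree at most $p$.

If $2q\le p+1$, or if the $q$th derivative is nonzero at an endpoint, then no choice of the number of knots and the penalty gives an average mean squared error of smaller order than $n^{-(2p+2)/(2p+3)}$. A suitable average of unpenalized fits over the number of knots always does. If the function and the density each have half a derivative more, the best average has error of exact order $n^{-(2p+3)/(2p+4)}$. For normal errors, Mallows weights attain this order, whereas the mixed model likelihood selects the scenario with few knots but misses even the first rate by a power of $\log n$. At almost every point, and for a sufficiently smooth density, averaging attains the optimal rate for every degree of smoothness strictly between $p+1$ and $2p+2$.

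*Some key words:* Approximation bias; Mixed model; Model averaging; Number of knots; Penalized splines; Saturation.

## 1. Introduction

A penalized spline (O'Sullivan, 1986; Eilers & Marx, 1996) has two tuning parameters, the number of knots and the penalty. Claeskens, Krivobokova & Opsomer (2009) showed that one combination of the two decides whether the estimator behaves like a regression spline or like a smoothing spline. Their error bound is better in the first scenario, where splines of degree $p$ reach the rate $n^{-(2p+2)/(2p+3)}$, and so they recommended few knots. They left open how the two parameters should be chosen, and how the estimator behaves when it is fitted as a mixed model.

This theory was developed further by Schwarz & Krivobokova (2016), Xiao (2019) and Huang & Su (2021). The last of these covers smoother functions as well. Its best bound is still the rate above, a ceiling attributed to the saturation of spline approximation. Rules for selecting the number of knots were studied by Ruppert (2002), Kauermann & Opsomer (2011) and Pya & Wood (2016). All of this work concerns a fit with a single number of knots.

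The alternative to selection is averaging. Hansen (2007) proposed weights that minimize Mallows' criterion, and Hansen (2014) discussed averaging for series estimators, including splines. For nested models the possible gain over selection is a constant factor (Peng & Yang, 2022). Gains in rate are known when a partition is shifted or randomized, as in averaged shifted histograms (Scott, 1985) and purely random forests (Arlot & Genuer, 2014; Mourtada et al., 2020). The idea of cancelling an oscillating bias comes from that literature. Here nothing is shifted or randomized: we average the fits that are computed anyway when the number of knots is selected.

Under the conditions of Section 2, we first prove that the rate of Claeskens et al. (2009) is the exact limit of selection, for each individual regression function. We then prove that the best penalized spline has asymptotic efficiency zero relative to an average of regression splines of the same degree. With slightly more smoothness the gain is a power of $n$, which we determine exactly. For normal errors, Mallows weights realize the gain without knowledge of the smoothness or the error variance. The reason is that equidistant knot sets are not nested, and their approximation biases are nearly orthogonal. Section 4 gives pointwise results, and Section 5 determines what the mixed model likelihood selects.

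## 2. Spline estimators and their averages

### 2·1. *Model and assumptions*

We observe
$$Y_i=f(x_i)+\varepsilon_i\qquad(i=1,\dots,n)$$
at fixed points $x_i\in[0,1]$. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. By *normal errors* we mean independent $N(0,\sigma^2)$ errors. Fix integers $1\le q\le p$, and let $r=p+1$ be the order of the splines. Let $Q_n$ be the empirical distribution function of the design.

(A1) There is a distribution function $Q$ with a positive continuous density $\rho$ on $[0,1]$ such that $\Delta_n=\sup_x|Q_n(x)-Q(x)|=O(n^{-1/3})$.

(A2) The function $f$ belongs to $C^r[0,1]$ and is not a polynomial of degree at most $p$.

(A3) Either $2q\le r$, or at least one of $f^{(q)}(0)$ and $f^{(q)}(1)$ is nonzero.

Condition (A1) holds for quantile designs, and almost surely for a random sample from $Q$. Condition (A3) is needed only for the lower bound on selection. It is automatic for cubic splines with a second-derivative penalty.

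For $\beta>0$, let $\mathcal H^\beta$ be the class of functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. We identify a function with its vector of values at the design points, and put
$$\langle g,h\rangle_n=\frac1n\sum_{i=1}^n g(x_i)h(x_i),\qquad \|g\|_n^2=\langle g,g\rangle_n,\qquad \mathrm{AMSE}(\hat f)=E\|\hat f-f\|_n^2 .$$
We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. All asymptotic statements are for fixed $f$.

### 2·2. *Penalized splines*

Let $\mathcal S_K$ be the space of splines of degree $p$ with simple knots at $j/K$ $(j=1,\dots,K-1)$. Thus $K$ counts the knot intervals. Put $J(u,v)=\int_0^1u^{(q)}v^{(q)}$ and $J(u)=J(u,u)$, and let $|\cdot|$ denote the Euclidean norm. The penalized spline $\hat f_{K,\lambda}$ minimizes $|Y-s|^2+\lambda J(s)$ over $s\in\mathcal S_K$.

Its fitted values are unique for every $K$ and equal $HY$, where
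$$H=H_{K,\lambda}=\sum_j\frac{u_ju_j^t}{1+\lambda s_j},\qquad y^t(I-H)y=\min_{s\in\mathcal S_K}\{|y-s|^2+\lambda J(s)\}.\tag{1}$$
This is the Demmler–Reinsch form. The orthonormal vectors $u_j$ and the numbers $s_j\ge0$ diagonalize the quadratic form $y\mapsto\min\{J(s):s\in\mathcal S_K,\ s(x_i)=y_i\}$ on the space of spline values. For large $n$, exactly $q$ of the $s_j$ are zero. The value $\lambda=\infty$ is understood as a limit. The scenario with few knots of Claeskens et al. (2009) is the one in which $K(\lambda/n)^{1/(2q)}$ lies below a certain constant.

### 2·3. *Averages of regression splines*

Let $P_K=H_{K,0}$ be the least squares projection on $\mathcal S_K$. Fix integers $K_n$ with
$$n^{1/4}\le K_n\le n^{1/2},\qquad K_n\Delta_n\to0 .$$
The choice $K_n=\lceil n^{1/4}\rceil$ is always possible. Let $\mathcal W$ be the set of nonnegative weights $w=(w_1,\dots,w_{K_n})$ that sum to one, and define
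$$P_w=\sum_Kw_KP_K,\qquad \hat f_w=P_wY .$$

We use two kinds of weights. For the first, fix an infinitely differentiable probability density $W$ on the real line with support in $[1,2]$. For large $N\le K_n/2$, let $\bar f_N$ be the average with
$$w_K=W(K/N)\Big/\sum_LW(L/N).\tag{2}$$
The second kind are the Mallows weights $\hat w$, which minimize
$$|Y-P_wY|^2+2\hat\sigma^2\,\mathrm{tr}\,P_w\tag{3}$$
over $\mathcal W$. Here $\hat\sigma^2$ is the residual mean square of the fit $P_{K_n}Y$. This minimization is a convex quadratic programme.

## 3. Average mean squared error of selected and averaged splines

We begin with the limit of what selection can achieve.

**Theorem 1.** *Assume* (A1)–(A3).

(a) *We have*
$$\inf_{K\ge1,\ 0\le\lambda\le\infty}\mathrm{AMSE}(\hat f_{K,\lambda})\asymp n^{-2r/(2r+1)} .$$

(b) *For normal errors there is $c>0$ such that, with probability tending to one,*
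$$\inf_{K\le n,\ 0\le\lambda\le\infty}\|\hat f_{K,\lambda}-f\|_n^2\ge c\,n^{-2r/(2r+1)} .$$

Part (b) covers every rule for choosing $K\le n$ and $\lambda$, even one that sees both the data and $f$. Averages are not subject to this bound.

**Theorem 2.** *Assume* (A1) *and* (A2).

(a) *We have* $\min_{w\in\mathcal W}\mathrm{AMSE}(\hat f_w)=o(n^{-2r/(2r+1)})$.

(b) *Let $0<\alpha\le1/2$ and $\beta=r+\alpha$. If $f\in\mathcal H^\beta$, $\rho\in\mathcal H^\alpha$ and $N\asymp n^{1/(2\beta+1)}$, then*
$$\mathrm{AMSE}(\bar f_N)=O(n^{-2\beta/(2\beta+1)}).$$

(c) *There is $c>0$ such that, for large $n$,*
$$\min_{w\in\mathcal W}\mathrm{AMSE}(\hat f_w)\ge c\,n^{-(2r+1)/(2r+2)} .$$

The rate in (b) is the optimal one for $\mathcal H^\beta$ (Stone, 1982), although $\beta$ exceeds the order of the splines. At $\alpha=1/2$ it matches (c). Averaging over the number of knots is therefore worth exactly half a derivative.

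To see why, let
$$b_j(t)=\frac{B_j(t-\lfloor t\rfloor)}{j!}=-\sum_{m\ne0}\frac{e^{2\pi imt}}{(2\pi im)^j},\tag{4}$$
where $B_j$ is the Bernoulli polynomial and the series is used for $j\ge2$. Away from the boundary, the leading bias of $P_KY$ is $-K^{-r}b_r(Kx)f^{(r)}(x)$ (Barrow & Smith, 1978; Zhou et al., 1998). For different $K$ these functions oscillate at different frequencies. Averaging about $N$ of them divides their integrated square by $N$, while the variance remains $O(N/n)$.

The lower bound (c) has an arithmetic cause. Next to a rational point $a/d$ there is an interval of length $1/(dN)$ that contains no knot $j/K$ with $K\le N$. On that interval, every combination of the corresponding fits is a single polynomial.

It is essential that the spaces are not nested. For a nested list, such as $K=1,2,4,\dots$, an average multiplies orthogonal components by a decreasing sequence of factors in $[0,1]$. Rounding these factors to 0 or 1 gives a member of the list, and increases the risk by a factor of at most four.

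The next theorem shows that the weights can be estimated without losing the gain.

**Theorem 3.** *Assume* (A1), (A2) *and normal errors. For every $\eta>0$ there is $C_\eta$ such that, for large $n$,*
$$\mathrm{AMSE}(\hat f_{\hat w})\le(1+\eta)\min_{w\in\mathcal W}\mathrm{AMSE}(\hat f_w)+C_\eta\,n^{-(2r+1)/(2r+2)} .\tag{5}$$
*If* (A3) *also holds, then*
$$\frac{\mathrm{AMSE}(\hat f_{\hat w})}{\inf_{K,\lambda}\mathrm{AMSE}(\hat f_{K,\lambda})}\to0 .$$
*If moreover $f\in\mathcal H^{r+1/2}$ and $\rho\in\mathcal H^{1/2}$, this ratio is $O(n^{-1/\{(2r+1)(2r+2)\}})$.*

By Theorem 2(c), the Mallows average is within a constant factor of the best average for every $f$ satisfying (A2). The optimality theorem of Wan et al. (2010) does not apply here. It requires the square of the smallest total risk to dominate the total risk of the worst candidate, and that condition fails. Our proof instead controls the noise over the convex hull of the bias vectors.

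## 4. Pointwise bias and variance

The gain at a single point can be much larger. It depends on how well the point can be approximated by fractions. Let $d(t)$ denote the distance from $t$ to the nearest integer.

**Theorem 4.** *Assume* (A1) *and* (A2). *Fix $x\in(0,1)$ and let $N\to\infty$ with $2N\le K_n$. Then $\mathrm{var}\{\bar f_N(x)\}\asymp N/n$, and the bias satisfies the following.*

(a) *If $x$ is irrational, then $E\bar f_N(x)-f(x)=o(N^{-r})$. If $x=a/k$ in lowest terms, then*
$$N^r\{E\bar f_N(x)-f(x)\}\to-k^{-r}\,b_r(0)f^{(r)}(x)\int W(t)t^{-r}\,dt .$$

(b) *Let $0<\alpha\le r$ and $\beta=r+\alpha$. Suppose that $f\in\mathcal H^\beta$, $\rho\in\mathcal H^\alpha$ and*
$$\inf_{m\ge1}m^{r/\alpha}\,d(mx)>0 .\tag{6}$$
*If $N\asymp n^{1/(2\beta+1)}$, then*
$$E\{\bar f_N(x)-f(x)\}^2=O(n^{-2\beta/(2\beta+1)}).$$

For $\alpha<r$, condition (6) holds for almost every $x$, by the Borel–Cantelli lemma. For $\alpha=r$ it holds for badly approximable numbers, including all quadratic irrationals. At these points averaging doubles the order of the spline. For example, an average of linear splines attains the rate $n^{-8/9}$ usually associated with cubic splines.

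Part (a) shows that, with the usual choice $N\asymp n^{1/(2r+1)}$, the bias at every irrational point is negligible relative to the standard deviation. This requires no smoothness beyond (A2). The convergence is not uniform in $x$ in general, as the limit at rational points shows, although that limit falls quickly with the denominator.

## 5. Choosing the knots by mixed model likelihood

In the mixed model, polynomials of degree less than $q$ are fixed effects. The remaining part of the spline is Gaussian, with density proportional to $\exp\{-\lambda J(s)/(2\sigma^2)\}$. After profiling over $\sigma^2$, maximizing the restricted likelihood is equivalent to minimizing
$$(n-q)\log\{Y^t(I-H_{K,\lambda})Y\}-\log{\det}_+(I-H_{K,\lambda}),\tag{7}$$
where $\det_+$ is the product of the $n-q$ nonzero eigenvalues (Wahba, 1985). The fixed effects do not depend on $K$, so values of (7) are comparable across $K$. Likelihood-based selection of $K$ was proposed by Kauermann & Opsomer (2011).

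Let $(\hat K,\hat\lambda)$ minimize (7) over $K\le K_n$ and $0<\lambda\le\infty$.

**Theorem 5.** *Assume* (A1), (A2) *and normal errors. Then $\hat K(\hat\lambda/n)^{1/(2q)}\to0$ in probability. With probability tending to one, and with nonrandom implied constants,*
$$\hat K\asymp\Big(\frac n{\log n}\Big)^{1/(2r+1)},\qquad \|\hat f_{\hat K,\hat\lambda}-f\|_n^2\asymp\Big(\frac{\log n}n\Big)^{2r/(2r+1)} .$$

The likelihood thus gives an automatic rule that lands in the scenario with few knots, which is what Claeskens et al. (2009) asked for. However, it charges a multiple of $\log n$ for each knot, and so it selects too few of them for every $f$ satisfying (A2). Similar logarithmic factors are known for sieve priors (Rousseau & Szabó, 2017).

## 6. Discussion

For cubic splines with a second-derivative penalty, normal errors, and sufficiently smooth $f$ and $\rho$ satisfying (A1) and (A2), the results give three distinct rates.

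| Treatment of the number of knots | Order of the squared error |
|---|---|
| Selected by restricted likelihood | $(n/\log n)^{-8/9}$ |
| Best possible selection | $n^{-8/9}$ |
| Best average, matched in order by Mallows weights | $n^{-9/10}$ |

The difference between the last two exponents is small, and we make no claim about its size in finite samples. The faster rate can also be reached by raising the degree. The theorems show that, for a given degree, the accepted ceiling is caused by committing to one knot set.

The ridge penalty on truncated powers, formally $q=p+1$, is outside Theorem 1, and we do not expect the theorem to hold for it. With many knots that estimator approximates a smoothing spline of degree $2p+1$. This is consistent with our conclusions, since a ridge estimator is a weighted average of least squares fits on subsets of its regressors (Leamer & Chamberlain, 1976), here on subsets of the knots.

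We have not treated quantile knots, posterior averaging over $K$, or data-driven weights under non-normal errors.

## Appendix. Technical details

Throughout, $n$ is large. Positive constants $c$ and $C$ may depend on the fixed quantities in the assumptions, but not on $n$, $K$, $\lambda$ or $w$. By rescaling we take $\sigma=1$. We use the following known results.

(R1) (de Boor, 2001; Schumaker, 1981.) The B-splines $\phi_1,\dots,\phi_{K+p}$ of $\mathcal S_K$ are nonnegative and sum to one. Each is supported on at most $r$ consecutive knot intervals and satisfies $|\phi_k'|\le CK$. Also $\int(\sum a_k\phi_k)^2\asymp K^{-1}\sum a_k^2$. For $f\in C^r$ there is $s_f\in\mathcal S_K$ with $\|(f-s_f)^{(j)}\|_\infty\le CK^{j-r}$ for $0\le j\le p$.

(R2) (Demko, 1977.) If a symmetric matrix has bounded bandwidth and eigenvalues in a fixed compact subset of $(0,\infty)$, then the entries of its inverse are bounded by $C\gamma^{|i-j|}$. The constants $C$ and $\gamma\in(0,1)$ do not depend on the dimension.

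(R3) Let $z$ be a standard normal vector. For vectors $a_k$ and $t>0$,
$$\mathrm{pr}\Big(\max_k|z^ta_k|\le t\Big)\ge\prod_k\mathrm{pr}(|z^ta_k|\le t)$$
(Šidák, 1967). For a closed set $\mathcal C$, $E\exp\{\mathrm{dist}(z,\mathcal C)^2/4\}\le1/\mathrm{pr}(z\in\mathcal C)$ (Maurey, 1991).

(R4) (Hanson–Wright inequality; Rudelson & Vershynin, 2013.) If $z$ is standard normal and $A$ has operator norm at most one, then with probability at least $1-n^{-10}$,
$$|z^tAz-\mathrm{tr}A|\le C\{\mathrm{tr}(A^tA)\log n\}^{1/2}+C\log n .$$

Under (A1), an interval of length $\ell\ge C\Delta_n$ has $Q_n$-mass of order $\ell$. For absolutely continuous $g$, integration by parts gives
$$\Big|\int g\,d(Q_n-Q)\Big|\le\Delta_n\int_0^1|g'| .\tag{8}$$
Hence the entries of the band matrix $G=(\langle\phi_i,\phi_j\rangle_n)$ differ by $O(\Delta_n)$ from $\int\phi_i\phi_j\rho$. For $K\le K_n$, its eigenvalues are therefore of order $1/K$. By (R2),
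$$|(G^{-1})_{ij}|\le CK\gamma^{|i-j|},\qquad P_Kg(x)=\langle E_K(x,\cdot),g\rangle_n,\qquad |E_K(x,y)|\le CK\gamma^{K|x-y|},\tag{9}$$
where $E_K(x,y)=\sum_{i,j}\phi_i(x)(G^{-1})_{ij}\phi_j(y)$.

The proofs of the theorems rest on five lemmas.

**Lemma 1.** *Let $0\le j\le r$, and let $I\subset[0,1]$ be an open interval of length $\ell\ge C\Delta_n$. If $g\in C^j(I)$ and $|g^{(j)}|\ge A$ on $I$, then $\|g1_I\|_n\ge cA\ell^{j+1/2}$.*

*Proof.* Divide $I$ into $2j+1$ equal parts, and take any point $t_i$ in each odd-numbered part. The divided difference of $g$ at these $j+1$ points is at least $A/j!$ in modulus, and at most $C\ell^{-j}\max_i|g(t_i)|$. Thus $|g|\ge cA\ell^j$ throughout one of these parts, and that part has mass at least $c\ell$. □

We record three consequences. By (A2), $|f^{(r)}|\ge c$ on some interval. That interval contains at least $cK$ disjoint knot-free intervals of length at least $c/K$. Applying Lemma 1 on each gives
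$$\|f-s\|_n^2\ge cK^{-2r}\qquad(s\in\mathcal S_K,\ K\le K_n).\tag{10}$$

Any spline $s$ is uniformly within $J(s)^{1/2}$ of a polynomial of degree less than $q$. By (10) with $K=1$, either $J(s)\ge c$ or $\|f-s\|_n\ge c$. Hence (1) gives, for all $K$ and $\lambda$,
$$f^t(I-H_{K,\lambda})f\ge c\min(n,\lambda).\tag{11}$$

Finally, if $J(u)<\infty$, then $u^{(q-1)}$ varies by at most $\ell^{1/2}J(u)^{1/2}$ on an interval of length $\ell$. Lemma 1 with $j=q-1$ gives, for $C\Delta_n\le\ell\le1$,
$$\|u^{(q-1)}\|_\infty\le C\ell^{1/2-q}\|u\|_n+\ell^{1/2}J(u)^{1/2}.\tag{12}$$

**Lemma 2.** *Let $0<\alpha\le r$, $f\in\mathcal H^{r+\alpha}$ and $\rho\in\mathcal H^\alpha$. Put $c_j=(-1)^{j-r}\binom{j-1}{r-1}$ for $j\ge r$. Uniformly in $x\in[0,1]$ and $K\le K_n$,*
$$f(x)-P_Kf(x)=\sum_{r\le j<r+\alpha}c_jK^{-j}b_j(Kx)f^{(j)}(x)+K^{-r}O\{K^{-\alpha}+K\Delta_n+\gamma^{K\min(x,1-x)}\}.$$
*Under* (A1) *and* (A2) *alone, this holds with the single term $j=r$, and with $K^{-\alpha}$ replaced by a sequence that tends to zero as $K\to\infty$. In particular, $\|f-P_Kf\|_\infty\le CK^{-r}$.*

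*Proof.* For a polynomial $T$, put
$$e_T(y)=\sum_{j\ge r}c_jK^{-j}b_j(Ky)T^{(j)}(y).$$
This function is in $C^{r-2}$, since $b_j\in C^{j-2}$. Between integers, $b_j'=b_{j-1}$ and $b_0=1$. By Leibniz' rule, the coefficient of $K^{-l}b_l(Ky)T^{(l+r)}(y)$ in $e_T^{(r)}(y)$ is the coefficient of $z^{l+r}$ in
$$(1+z)^r\sum_{j\ge r}c_jz^j=z^r .$$
Thus $e_T^{(r)}=T^{(r)}$ between knots, and so $T-e_T\in\mathcal S_K$.

Now let $T$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil r+\alpha\rceil-1$. Then
$$f(x)-P_Kf(x)=e_T(x)-P_K(f-T)(x)-P_Ke_T(x).$$
The first term is the stated sum. The second is $O(K^{-r-\alpha})$, by (9) and the bound $|f(y)-T(y)|\le C|y-x|^{r+\alpha}$.

For the third term we bound $\langle\phi_k,e_T\rangle_n$. Apart from the first $p$ and the last $p$, every $\phi_k$ is a shifted and scaled cardinal B-spline. Its Fourier transform has modulus $K^{-1}|\sin(\pi\omega/K)/(\pi\omega/K)|^r$, and so vanishes to order $r$ at every nonzero multiple of $K$. By (4),
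$$\int\phi_k(y)b_j(Ky)y^l\,dy=0\qquad(0\le l<r,\ j\ge r).$$
On the support of $\phi_k$, the function $\rho T^{(j)}$ is within $CK^{-\alpha}$ of a polynomial of degree less than $r$. Therefore $|\int\phi_ke_T\rho|\le CK^{-r-1-\alpha}$. Since $\int|(\phi_ke_T)'|\le CK^{-r}$, inequality (8) gives
$$|\langle\phi_k,e_T\rangle_n|\le CK^{-r-1}(K^{-\alpha}+K\Delta_n).$$
For the boundary B-splines we use the direct bound $CK^{-r-1}$. The bound on $G^{-1}$ in (9) now gives the stated remainder.

Under (A1) and (A2) alone, take $T$ of degree $r$, and let $\omega$ be the sum of the moduli of continuity of $f^{(r)}$ and $\rho$. Since $\omega(t)\le(1+Kt)\omega(1/K)$, the same proof applies with $\omega(1/K)$ in place of $K^{-\alpha}$. □

**Lemma 3.** (a) *For $K,L\le K_n$, we have $\mathrm{tr}(P_KP_L)\ge c\min(K,L)$.*

(b) *If $m$ is an integer with $C\le m\le\min(K,K_n)$, then $H_{K,\lambda}$ has at least $cm$ eigenvalues that are at least $(1+C\lambda m^{2q}/n)^{-1}$.*

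*Proof.* (a) Let $K\le L$. The trace is the squared Frobenius norm of $P_KP_L$. It is at least one, because constants are preserved. We may therefore assume that $m=\lfloor K/A\rfloor\ge1$, where $A$ is a large constant.

Let $g_i$ be the tent function of height one on $[(i-1)/m,i/m]$. These $m$ functions are orthogonal and satisfy $\|g_i\|_n^2\ge c/m$. Choose $t_k$ in the support of $\phi_k$. The spline $\sum_kg_i(t_k)\phi_k$ differs from $g_i$ by at most $Cm/K$, and only on an interval of length $C/m$. For large $A$ it follows that $\|g_i-P_Kg_i\|_n\le\|g_i\|_n/4$, and likewise for $L$. Hence $\|P_KP_Lg_i\|_n\ge\|g_i\|_n/2$, and the trace is at least $m/4$.

(b) Keep every $\lceil K/m\rceil$th knot, so that the spacing lies between $1/m$ and $2/m$. These knots carry at least $cm$ cardinal B-splines with nonoverlapping supports. Each belongs to $\mathcal S_K$ and has $|s|^2\ge cn/m$ and $J(s)\le Cm^{2q-1}$. On their span, $\lambda J(s)\le\theta|s|^2$ with $\theta=C\lambda m^{2q}/n$. Using the competitor $s/(1+\theta)$ in (1) gives $s^tHs\ge|s|^2/(1+\theta)$. The minimax principle for eigenvalues completes the proof. □

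**Lemma 4.** *Assume normal errors. For $H=H_{K,\lambda}$, put $v=(I-H)f$ and $R=|v|^2+\mathrm{tr}H^2$. With probability tending to one, simultaneously for all $K\le n$ and $0\le\lambda\le\infty$,*
$$|\varepsilon^tv|+|\varepsilon^tHv|+|\varepsilon^tH\varepsilon-\mathrm{tr}H|+|\varepsilon^tH^2\varepsilon-\mathrm{tr}H^2|\le C(R\log n)^{1/2}+C\log n .$$
*In particular, $|HY-f|^2=R+O\{(R\log n)^{1/2}+\log n\}$.*

*Proof.* For a single $H$, the bound fails with probability $O(n^{-10})$, by (R4) and the normal tail bound. For fixed $K$, (1) shows that the distance in trace norm between two of the matrices equals the difference of their traces. There is thus an $n^{-2}$-net with $O(n^3)$ elements. Take a union bound over these nets and over $K$. On the event $|\varepsilon|^2\le2n$, moving to the nearest net point changes $R$ and each of the four terms by $O(1)$. □

The next lemma is a Gaussian counterpart of the entropy bound of Ball & Pajor (1990) for convex hulls of decaying sequences. Its proof uses the connection with small ball probabilities familiar from Kuelbs & Li (1993).

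**Lemma 5.** *Assume normal errors. Let $M\ge1$, and let $a_K$ be nonrandom vectors with $|a_K|\le AM(M/K)^r$. Put $a_w=\sum_Kw_Ka_K$. With probability at least $1-e^{-M}$,*
$$|\varepsilon^ta_w|\le M+CM^{1/2}|a_w|\qquad\text{for all }w\in\mathcal W,$$
*where $C$ depends only on $A$ and $r$.*

*Proof.* Let $\mathcal C=\{z:\max_K|z^ta_K|\le M\}$. Put $\psi(t)=-\log\mathrm{pr}(|\xi|\le t^r/A)$, where $\xi$ is standard normal. This function is decreasing and integrable on $(0,\infty)$. By the first part of (R3),
$$-\log\mathrm{pr}(\varepsilon\in\mathcal C)\le\sum_{K\ge1}\psi(K/M)\le M\int_0^\infty\psi(t)\,dt=C_1M .$$
By the second part and Markov's inequality, $\mathrm{dist}(\varepsilon,\mathcal C)^2\le4(C_1+1)M$ with probability at least $1-e^{-M}$. On that event, write $\varepsilon=z+u$ with $z\in\mathcal C$ and $|u|\le CM^{1/2}$. Then $|z^ta_w|\le M$ and $|u^ta_w|\le|u|\,|a_w|$. □

*Proof of Theorem 1.* Put $M=\lceil n^{1/(2r+1)}\rceil$ and $h=(\lambda/n)^{1/(2q)}$. We have
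$$\mathrm{AMSE}(\hat f_{K,\lambda})=\|f-Hf\|_n^2+n^{-1}\mathrm{tr}H^2 .$$
Taking $K=M$ and $\lambda=0$ gives the upper bound in (a), by Lemma 2.

For the lower bound, if $K\le M$ we use (10). If $K>M$ and $h\le1/M$, Lemma 3(b) gives $\mathrm{tr}H^2\ge cM$. It remains to show that $\|f-Hf\|_n\ge cM^{-r}$ when $K>M$ and $h\ge1/M$. By (1), this norm is nondecreasing in $\lambda$, so we may take $h=1/M$.

If $2q\le r$, then (11) and the Cauchy–Schwarz inequality give $\|f-Hf\|_n\ge ch^{2q}\ge ch^r$.

Otherwise we may assume, by (A3) and symmetry, that $f^{(q)}(0)\ne0$. Let $\bar s$ be the penalized spline fitted to the noiseless data, and put $e=f-\bar s$. Define $[u,v]=\langle u,v\rangle_n+h^{2q}J(u,v)$, with norm $\|\cdot\|_*$. The normal equations are
$$[e,s]=h^{2q}J(f,s)\qquad(s\in\mathcal S_K).\tag{13}$$
Integration by parts gives $|J(f,s)|\le C\|s^{(q-1)}\|_\infty$. By (12) with $\ell=h$, the right side of (13) is therefore at most $Ch^{q+1/2}\|s\|_*$ in modulus. By (R1), $\|f-s_f\|_*\le Ch^r$. For $s=s_f-\bar s$ we obtain
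$$\|s\|_*^2=[e,s]-[f-s_f,s]\le Ch^{q+1/2}\|s\|_* .$$
Hence $\|e\|_*\le Ch^{q+1/2}$, and in particular $J(e)\le Ch$.

Now choose a knot $\kappa\in[h,2h]$ and take $s(x)=(1-x/\kappa)_+^p$ in (13). The function $s^{(q)}$ is monotone, has constant sign, and is bounded by $Ch^{-q}$. Also $\int|s^{(q)}|\asymp h^{1-q}$. It follows that
$$|J(f,s)|\ge ch^{1-q},\qquad|J(e,s)|\le Ch^{-q}\|e^{(q-1)}\|_\infty,\qquad|\langle e,s\rangle_n|\le Ch^{1/2}\|e\|_n .$$
Apply (12) to $e$ with $\ell=\eta h$, where $\eta\in(0,1)$ is fixed. Then (13) gives
$$ch^{q+1}\le C_\eta h^{1/2}\|e\|_n+C\eta^{1/2}h^{q+1}.$$
For small $\eta$ this yields $\|e\|_n\ge ch^{q+1/2}\ge ch^r$, which proves (a).

By (a), $R\ge cM$ for all $K$ and $\lambda$. Since $M/\log n\to\infty$, part (b) follows from Lemma 4. □

*Proof of Theorem 2.* For each $m\ne0$, the functions $e^{2\pi imKx}$ $(K\ge1)$ are orthonormal on $[0,1]$. As $r\ge2$, expansion (4) and Minkowski's inequality give, for real numbers $a_K$,
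$$\int_0^1\Big\{\sum_Ka_Kb_r(Kx)\Big\}^2dx\le C\sum_Ka_K^2 .$$
Take the weights (2), which are $O(1/N)$, and put $g(x)=\sum_Kw_KK^{-r}b_r(Kx)$. Then $\int g^2\le CN^{-2r-1}$ and $\int|(g^2)'|\le CN^{1-2r}$. By (8),
$$\|g\|_n^2\le CN^{-2r}(N^{-1}+N\Delta_n).$$
The squared empirical norm of $\gamma^{N\min(x,1-x)}$ is $O(1/N)$. By convexity, $\mathrm{tr}P_w^2\le2N+p$. For $\alpha\le1/2$, Lemma 2 therefore gives
$$\mathrm{AMSE}(\bar f_N)\le\frac{2N+p}n+CN^{-2r}(N^{-2\alpha}+N^{-1}+N\Delta_n).\tag{14}$$
In case (b), $N^{1+2\alpha}=O(n^{1/3})$, because $(1+2\alpha)/(2r+1+2\alpha)\le1/(r+1)$. Thus $N\Delta_n=O(N^{-2\alpha})$, and (b) follows.

Under (A1) and (A2) alone, (14) holds with $o(1)$ in place of $N^{-2\alpha}$. For fixed $t>0$ and $N=\lceil tn^{1/(2r+1)}\rceil$, we get
$$\limsup_{n\to\infty}n^{2r/(2r+1)}\mathrm{AMSE}(\bar f_N)\le2t .$$
As $t$ is arbitrary, (a) follows.

For (c), put $M=\lceil n^{1/(2r+2)}\rceil$ and let $w\in\mathcal W$. If $\sum_{K>M}w_K\ge1/2$, Lemma 3(a) shows that the average variance is at least $cM/n$, as required.

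Otherwise, fix a rational $x_0=a/k\in(0,1)$ with $f^{(r)}(x_0)\ne0$, and a large integer $A$. One of the ranges $(A^iM,A^{i+1}M]$ $(i=0,\dots,A-1)$ has total weight at most $1/A$. Let $t$ be its left endpoint. The interval $I=(x_0,x_0+1/(kt))$ contains no fraction $j/K$ with $K\le t$. Hence the $r$th derivative of $\sum_{K\le t}w_K(f-P_Kf)$ is at least $|f^{(r)}(x_0)|/4$ in modulus on $I$. Lemmas 1 and 2 give, respectively,
$$\Big\|1_I\sum_{K\le t}w_K(f-P_Kf)\Big\|_n\ge ct^{-r-1/2},\qquad\Big\|1_I\sum_{K>t}w_K(f-P_Kf)\Big\|_n\le C(A^{-1}+A^{-r})t^{-r-1/2}.$$
Here $c$ and $C$ do not depend on $A$. Fix $A$ so that the second bound is at most half the first. As $t\le A^AM$, the average squared bias is at least $cM^{-2r-1}$. □

*Proof of Theorem 3.* Put $M=n^{1/(2r+2)}$ and
$$v_K=(I-P_K)f,\qquad v_w=\sum_Kw_Kv_K,\qquad V_w=\mathrm{tr}P_w^2,\qquad R_w=|v_w|^2+V_w .$$
Thus $R_w=n\,\mathrm{AMSE}(\hat f_w)$ for nonrandom $w$. By Lemma 2, $|v_K|\le Cn^{1/2}K^{-r}=CM(M/K)^r$.

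Apply Lemma 5 to the vectors $v_K$ and, for each $L\le K_n$, to the vectors $P_Lv_K$. Apply (R4) to every product $P_KP_L$. All the resulting bounds hold on an event $\Omega$ of probability $1-O(n^{-9})$. On $\Omega$, for every $w\in\mathcal W$,
$$|\varepsilon^tv_w|+|\varepsilon^tP_wv_w|\le2M+CM^{1/2}|v_w| .\tag{15}$$
Since $V_w=\sum_{K,L}w_Kw_L\mathrm{tr}(P_KP_L)$, Jensen's inequality gives
$$\big||P_w\varepsilon|^2-V_w\big|\le C(V_w\log n)^{1/2}+C\log n .\tag{16}$$
Put $T_j=\sum_{K\ge j}w_K$. By Lemma 3(a),
$$\sum_jT_j^2=\sum_{K,L}w_Kw_L\min(K,L)\le CV_w .$$
Using $K^{1/2}\le\sum_{j\le K}j^{-1/2}$ and the Cauchy–Schwarz inequality, we obtain
$$|\varepsilon^tP_w\varepsilon-\mathrm{tr}P_w|\le C\log n\sum_Kw_KK^{1/2}\le C\log n\sum_{j\le K_n}T_jj^{-1/2}\le C(\log n)^{3/2}V_w^{1/2}.\tag{17}$$
For any $\delta\in(0,1)$, each right side in (15)–(17) is at most $\delta R_w+C_\delta M$.

The loss is
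$$\mathcal L_w=|P_wY-f|^2=|v_w|^2+|P_w\varepsilon|^2-2\varepsilon^tP_wv_w ,$$
and the criterion (3) equals
$$|\varepsilon|^2+\big\{\mathcal L_w+2\varepsilon^tv_w-2(\varepsilon^tP_w\varepsilon-\mathrm{tr}P_w)\big\}+2(\hat\sigma^2-1)\mathrm{tr}P_w .$$
After rescaling $\delta$, both $\mathcal L_w$ and the expression in braces are within $\delta R_w+C_\delta M$ of $R_w$, for all $w$, on $\Omega$. Comparing the criterion at $\hat w$ and at the minimizer of $R_w$ gives, on $\Omega$,
$$\mathcal L_{\hat w}\le\frac{(1+\delta)^2}{1-\delta}\min_wR_w+C_\delta\big(M+K_n|\hat\sigma^2-1|\big).$$

By Lemma 2, $E|\hat\sigma^2-1|\le C(n^{-1/2}+K_n^{-2r})$, so $K_nE|\hat\sigma^2-1|=O(1)$. Off $\Omega$ we use $\mathcal L_{\hat w}\le2|f|^2+2|\varepsilon|^2$, which contributes $o(1)$ to the expectation by the Cauchy–Schwarz inequality. This proves (5). The remaining assertions follow from Theorems 1(a), 2(a) and 2(b). □

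*Proof of Theorem 4.* Write $\bar f_N(x)=\sum_ia_iY_i$. Then $\sum_ia_i=1$, and by (9), $|a_i|\le CNn^{-1}\gamma^{N|x-x_i|}$. Hence $\sum_ia_i^2\le CN/n$. For a large constant $A$, the $O(n/N)$ points within $A/N$ of $x$ contribute at least $1/2$ to $\sum_ia_i$. The Cauchy–Schwarz inequality then gives $\sum_ia_i^2\ge cN/n$.

For the bias we average the expansion in Lemma 2. Its boundary term is exponentially small, because $x$ is fixed. Summation by parts $r+1$ times gives, for $r\le j<2r$,
$$\Big|\sum_Kw_KK^{-j}e^{2\pi iK\theta}\Big|\le CN^{-j}\{1+Nd(\theta)\}^{-r-1}.$$
By (4), it follows that
$$\Big|\sum_Kw_KK^{-j}b_j(Kx)\Big|\le CN^{-r}\Sigma_N,\qquad\Sigma_N=\sum_{m\ge1}m^{-r}\{1+Nd(mx)\}^{-r-1}.$$
If $x$ is irrational, then $\Sigma_N\to0$ by dominated convergence. If $x=a/k$, the same argument removes the frequencies $m$ that are not divisible by $k$. The remaining Fourier coefficients of $b_r$ sum to $k^{-r}b_r(0)$, and $N^r\sum_Kw_KK^{-r}\to\int W(t)t^{-r}dt$. This proves (a).

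Under (6), any two elements of $\{m\ge0:d(mx)\le t\}$ differ by at least $ct^{-\alpha/r}$. This set contains zero, so the sum of $m^{-r}$ over its positive elements is at most $Ct^\alpha$. Splitting $\Sigma_N$ at the levels $t=2^l/N$ gives
$$\Sigma_N\le C\sum_{l\ge0}2^{-l(r+1)}(2^l/N)^\alpha\le CN^{-\alpha}.$$
The bias is therefore $O\{N^{-r}(N^{-\alpha}+N\Delta_n)\}$. Since $\alpha\le r\le2r-2$, we have $(1+\alpha)/(2\beta+1)\le1/3$, and so $N\Delta_n=O(N^{-\alpha})$. This proves (b). □

*Proof of Theorem 5.* Put $M=(n/\log n)^{1/(2r+1)}$ and $\Gamma=M\log n=nM^{-2r}$. We work on the event of Lemma 4, intersected with the event $\big||\varepsilon|^2-n\big|\le(n\log n)^{1/2}$.

For a given $H$, let $\mu_j$ be its $n-q$ eigenvalues that are less than one. Define
$$S=Y^t(I-H)Y,\qquad B=f^t(I-H)f,\qquad\Lambda=-\sum_j\log(1-\mu_j),\qquad U=\Lambda-\sum_j\mu_j .$$
Then $U\ge\sum_j\mu_j^2/2$. Hence $R\le B+2U+q$, and also $R\le B+\mathrm{tr}H$. By Lemma 4,
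$$S=|\varepsilon|^2+B-\mathrm{tr}H+O\{(R\log n)^{1/2}+\log n\}.$$
As $\mathrm{tr}H\le K_n+p$, it follows that, uniformly in $K\le K_n$ and $\lambda$,
$$S\ge|\varepsilon|^2-Cn^{1/2},\qquad\big|S+\Lambda-|\varepsilon|^2-(B+U)\big|\le(B+U)/2+C\log n .\tag{18}$$

Let the subscript 0 refer to $K=\lceil M\rceil$ and $\lambda=1$. By (1) and (R1), $B_0\le C\Gamma$. If $y$ is orthogonal to the polynomials of degree less than $q$, then $|y|\le|y-s|+n^{1/2}J(s)^{1/2}$ for every spline $s$. By (1), this implies $1-\mu_j\ge1/(n+1)$ when $\lambda=1$. At most $\lceil M\rceil+p$ of the $\mu_j$ are nonzero, so $\Lambda_0\le C\Gamma$. By (18), $S_0+\Lambda_0\le|\varepsilon|^2+C\Gamma$.

Let a hat refer to the minimizer of (7), so that
$$(n-q)\log(\hat S/S_0)\le\Lambda_0-\hat\Lambda .$$
This gives $\hat S\le S_0+C\Gamma$. Together with (18), it shows that $\hat S$ and $S_0$ are both $|\varepsilon|^2+O(n^{1/2})$. By the mean value theorem,
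$$(n-q)\log(\hat S/S_0)=\hat S-S_0+O\{(\log n)^{1/2}\}.$$
Thus $\hat S+\hat\Lambda\le|\varepsilon|^2+C\Gamma$, and (18) yields
$$\hat B+\hat U\le C\Gamma .\tag{19}$$
It follows that $\hat R\le C\Gamma$, and Lemma 4 gives the upper bound on the error. Combining (19) with (1) and (10) gives $\hat K\ge cM$. Combining it with (11) gives $\hat\lambda\le C\Gamma$.

Finally, put $m=\min(\hat K,\lceil\Gamma\rceil)$. Since $q<r$,
$$\hat\lambda m^{2q}/n\le C\Gamma^{2q+1}/n\le n^{-c}.$$
By Lemma 3(b), at least $cm-q$ of the $\hat\mu_j$ exceed $1-Cn^{-c}$, so $\hat U\ge cm\log n$. By (19), $m\le CM$. As $\Gamma/M\to\infty$, this forces $\hat K=m\le CM$. The last display now shows that $\hat K(\hat\lambda/n)^{1/(2q)}\to0$, and (10) gives the lower bound on the error. □
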